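# A Speed Limit for Stable Oscillations in Delayed Negative Cyclic Feedback: Monotone Loops with Three or More Long-Lived Species

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic balance predicts a frequency for a cyclic gene network that does not depend on the regulatory functions. We ask how far the true frequency can be raised above this prediction by the choice of those functions. Consider a monotone negative feedback loop with total delay $\tau$ in which $k\ge3$ species have half-life at least $h$. We prove that every slowly oscillating periodic solution satisfies
$$T+h\log_4\lambda\ \ge\ \frac{k-2}{k-1}\,(kh+\tau),$$
where $T$ is its period and $\lambda$ is the modulus of its leading nontrivial Floquet multiplier. Without delay, the right-hand side is best possible to within $1.5h$. It follows that every stable oscillation has period at least $(k-1.5)h$. For $N\ge3$ genes with a common mRNA degradation rate and a common protein degradation rate, a stable oscillation is less than 7.6 times as fast as harmonic balance predicts. No bound on gains or cooperativity is assumed. Stability is essential, since suitable monotone regulatory functions and sufficiently short-lived mRNA give unstable oscillations of arbitrarily small period.

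## 1 Introduction

The period of a cellular clock is usually attributed to the lifetimes of its components and to the delays between them. Lewis (2003) and Hirata et al. (2004) gave estimates of this kind for a self-repressing gene. Rapp (1976) obtained one for the Goodwin oscillator by harmonic balance, and Hori and Hara (2012) extended the method to rings with many nonlinearities. Their frequency contains neither the synthesis rates nor the Hill coefficient. They remark that it loses accuracy for saturated waveforms, although its qualitative predictions survive in simulations.

This suggests a design question. If the lifetimes and delays are fixed, can a ring be made arbitrarily fast by reshaping its regulatory functions?

Existing bounds do not decide this. The period bound of Yorke (1969) and the describing function error bounds of Mees and Bergen (1975) depend on the slopes of the nonlinearities. For the three-variable Goodwin model, Forger (2011) proved $T\ge2\pi/\sqrt{ab+bc+ca}$ in terms of the degradation rates alone. This is the closest earlier result, and it rests on a Fourier identity for a third-order equation with one nonlinearity. Garab and Krisztin (2011) studied the period of a scalar delay equation under symmetry and convexity conditions. For general monotone loops, there are results on the structure of periodic orbits (Mallet-Paret and Smith, 1990; Mallet-Paret and Sell, 1996a,b) and on their existence (Ivanov and Lani-Wayda, 2024). The only bound on the period that we know in this generality is the elementary $T>2\tau$ for slow oscillations, which ignores the lifetimes.

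We show that the answer depends on stability. Each long-lived species costs a stable clock at least about one half-life of period, whatever the other species do. Unstable orbits escape this limit, and one inequality between the period and the Floquet multiplier covers both cases.

The proof reverses the sign of the feedback in the variational equation. A regulatory function acts in the same way on the rising and falling parts of a waveform, and we show that this forces each long-lived species to contribute a factor of four to the growth of the reversed system. The growth is then transferred to the original system through the known sign structure of compound matrices (Schwarz, 1970; Mallet-Paret and Nussbaum, 2013).

Section 2 introduces the model and two known facts. Section 3 treats the reversed system, and Section 4 derives the bounds on the period. Section 5 gives two examples that show the limits of these bounds. Biological consequences are discussed in Section 6, and Section 7 concludes.

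## 2 Model Description and Known Properties of Oscillations

### 2.1 Negative cyclic feedback

We consider a loop of $n$ species,
$$\dot x_i(t)=-d_i(x_i(t))+f_i(x_{i-1}(t-\tau_i)),\qquad i=1,\dots,n,\tag{1}$$
where $x_0=x_n$ and $\tau_i\ge0$. The total delay is $\tau:=\sum_i\tau_i$. Throughout, $x$ is a nonconstant periodic solution with least period $T$.

**Assumption 1.** *The functions $d_i$ and $f_i$ are $C^1$ on open intervals containing the values of their arguments. They satisfy $d_i'\ge0$ and $f_i'\ne0$, and an odd number of the $f_i$ are decreasing.*

**Assumption 2.** *For some $k\ge3$ and $h>0$, at least $k$ species satisfy $d_i'(x_i(t))\le\theta:=(\ln2)/h$ for all $t$.*

We call these species *long-lived*. For linear degradation, the condition says that the half-life is at least $h$.

The network of $N$ genes studied by Hori and Hara (2012) is a special case with $n=2N$:
$$\dot r_i=-a r_i+F_i(p_{i-1}(t-\tau_{p_{i-1}})),\qquad \dot p_i=-bp_i+c_i\,r_i(t-\tau_{r_i}).\tag{2}$$
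Here $r_i$ and $p_i$ are mRNA and protein concentrations, and $a,b,c_i>0$. The $F_i$ may be Hill functions or any others allowed by Assumption 1. The harmonic balance frequency $\varpi$ of that paper is the positive solution of
$$N\arctan(\varpi/a)+N\arctan(\varpi/b)+\varpi\tau=\pi.\tag{3}$$

Remove one copy of the trivial multiplier $1$ from the Floquet multipliers of $x$, and let $\lambda$ be the largest modulus among the rest. We call $x$ *stable* if $\lambda\le1$. Every orbitally stable solution has this property.

### 2.2 Waveforms and Floquet multipliers

Replace $x_i(t)$ by $\pm x_i(t+\tau_1+\dots+\tau_i)$, where the sign is that of $f_1'\cdots f_i'$. This preserves the multipliers and Assumption 2, and it brings (1) to the form
$$\dot x_i=-d_i(x_i)+f_i(x_{i-1}),\qquad f_i'>0,\qquad x_0(t)=-x_n(t-\tau).\tag{4}$$
Put $w_i:=\dot x_i$, $\kappa_i(t):=d_i'(x_i(t))$ and $g_i(t):=f_i'(x_{i-1}(t))$. We use two $T$-periodic linear systems:
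$$\dot v_i=-\kappa_iv_i+g_iv_{i-1}\quad(i=1,\dots,n),\qquad v_0(t)=\pm v_n(t-\tau).\tag{5$\pm$}$$
System (5−) is the variational equation, and (5+) is the *reversed system*. Let $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$ be the moduli of their multipliers, counted with algebraic multiplicity and padded with zeros if necessary.

For a generic time $t$, list the values $w_0(\sigma)$ as $\sigma$ runs from $t+\tau$ down to $t$, and then $w_1(t),\dots,w_n(t)$. The first and last entries are opposite, so the number $V$ of sign changes is odd. This is the discrete Lyapunov function of the solution $w$. We use the following results of Mallet-Paret and Smith (1990) for $\tau=0$, and of Mallet-Paret and Sell (1996a,b) for $\tau>0$.

**(P1)** Each $x_i$ has one minimum and one maximum per period, and $w_i\neq0$ at all other times.

**(P2)** The number $V$ does not depend on $t$. If $V=1$, the trivial multiplier is one of the two leading multipliers of (5−). If $V\ge3$, then $\lambda_1^->1$.

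The solution is *slowly oscillating* if $V=1$. This term refers to the sign count only and places no condition on $T/h$. By (P2), stable solutions are slowly oscillating, and slowly oscillating solutions satisfy
$$\lambda=\lambda_1^-\lambda_2^-.\tag{6}$$

## 3 Amplification in the Reversed System

In this section $x$ is slowly oscillating. Our aim is a lower bound on $\lambda_1^+$ that does not involve the gains $g_i$.

### 3.1 Rising and falling edges

We unroll the loop into an infinite chain by setting
$$x_{i+n}(t):=-x_i(t+\tau)\qquad(i\ge0).$$
The differential equation in (4) then holds for all $i\ge1$, with $d_{i+n}(y)=-d_i(-y)$ and $f_{i+n}(y)=-f_i(-y)$. In particular, $\kappa_{i+n}(t)=\kappa_i(t+\tau)$ and $g_{i+n}(t)=g_i(t+\tau)$. Define
$$u_i(t):=f_i(x_{i-1}(t)),\qquad E_i(t):=\exp\int_0^t\kappa_i(\sigma)\,d\sigma.$$
Differentiating (4) gives
$$(E_iw_i)'=E_i\dot u_i=E_ig_iw_{i-1}.\tag{7}$$

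The next lemma records the familiar order of extrema in a negative feedback loop (compare Pigolotti et al., 2007).

**Lemma 1.** *One can choose a time $\alpha_i\geq0$ of minimum and a time $\beta_i$ of maximum of each $x_i$ so that*
$$\alpha_{i-1}<\alpha_i<\beta_{i-1}<\beta_i<\alpha_{i-1}+T,\tag{8}$$
$$\alpha_{i+2n}=\alpha_i+T-2\tau,\qquad\beta_{i+2n}=\beta_i+T-2\tau.\tag{9}$$

**Proof.** Choose a minimum $\alpha_0\ge0$ of $x_0$, and let $\beta_0$ be the next maximum. By (7), $E_iw_i$ strictly increases while $x_{i-1}$ rises and strictly decreases while it falls. Thus the minima of $x_i$ lie in the open rising intervals of $x_{i-1}$, and its maxima lie in the open falling intervals. By (P1), condition (8) determines all $\alpha_i$ and $\beta_i$ recursively.

Number the intervals of monotonicity of $x_i$ consecutively, giving $(\alpha_i,\beta_i)$ the number $0$. Let $\nu_i(t)$ be the number of the interval containing $t$. Then $w_i$ has sign $(-1)^{\nu_i}$, and (8) gives $\nu_{i-1}-\nu_i\in\{0,1\}$. Hence $V=\nu_0(t+\tau)-\nu_n(t)$. Since $V=1$, the identities
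$$\alpha_{i+n}+\tau=\beta_i,\qquad \beta_{i+n}+\tau=\alpha_i+T$$
hold for $i=0$. The recursion (8) extends them to all $i$, and applying them twice gives (9). □

### 3.2 A factor of four for each long-lived species

Let $\eta$ solve (5+) with strictly positive initial data, and set $\eta_{i+n}(t):=\eta_i(t+\tau)$. For $t\ge0$, every $\eta_i$ is positive, and
$$(E_i\eta_i)'=E_ig_i\eta_{i-1}\qquad(i\ge1).\tag{10}$$
We compare $\eta_i$ with the slope of $x_i$ on each edge:
$$P_i(s):=\inf_{\alpha_i<\sigma\le s}\frac{\eta_i(\sigma)}{w_i(\sigma)}\quad(\alpha_i<s\le\beta_i),\qquad Q_i(t):=\inf_{\beta_i<\sigma\le t}\frac{\eta_i(\sigma)}{|w_i(\sigma)|}\quad(\beta_i<t\le\alpha_i+T).$$
The ratios are read as $+\infty$ where $w_i=0$. Both functions are finite, continuous, nonincreasing and bounded away from zero.

Call a pair $(s,t)$ in these two intervals *admissible for $x_i$* if $x_i(s)\ge x_i(t)$. Define
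$$m_i:=\inf\left\{P_i(s)Q_i(t)e^{\theta(s+t)}:\ (s,t)\text{ admissible for }x_i\right\}\in(0,\infty).$$

**Lemma 2.** *For every $i\ge1$ we have $m_i\ge m_{i-1}$. If $\kappa_i(t)\le\theta$ for all $t$, then $m_i\ge4m_{i-1}$.*

**Proof.** Write $u=u_i$, $E=E_i$ and $Y(\sigma)=d_i(x_i(\sigma))$, so that $w_i=u-Y$ and $\dot Y=\kappa_iw_i$. Fix an admissible pair $(s,t)$ for $x_i$, and put
$$s^*:=\min(s,\beta_{i-1}),\qquad t^*:=\min(t,\alpha_{i-1}+T),\qquad U_+:=u(s^*),\qquad U_-:=u(t^*).$$

*The rising edge.* For $\alpha_i<\sigma\le\beta_{i-1}$, let
$$A(\sigma):=\int_{\alpha_{i-1}}^{\sigma}P_{i-1}E\dot u,\qquad B(\sigma):=\int_{\alpha_i}^{\sigma}E\dot u=E(\sigma)w_i(\sigma)>0.$$
Since $P_{i-1}\dot u\le g_i\eta_{i-1}$, equation (10) gives $E\eta_i\ge A$. Therefore $\eta_i/w_i\ge A/B$.

Since $P_{i-1}$ is nonincreasing and $\alpha_{i-1}<\alpha_i$, we also have $A\ge P_{i-1}B$. It follows that
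$$(A/B)'=B'\,(P_{i-1}B-A)/B^2\le0.$$
On $[\beta_{i-1},\beta_i)$ the ratio $\eta_i/w_i$ increases, because $E\eta_i$ increases and $Ew_i$ decreases. Together these facts give
$$P_i(s)\ \ge\ A(s^*)/B(s^*)\ \ge\ P_{i-1}(s^*).\tag{11}$$

If $s>s^*$, then $U_+=\max u$, so $(E\,(U_+-Y))'=E\kappa_i(U_+-u)\ge0$. In all cases, therefore,
$$0<B(s^*)=E(s^*)(U_+-Y(s^*))\le E(s)(U_+-Y(s)).\tag{12}$$
From (11) and (12) we obtain $U_+>Y(s)$ and
$$P_i(s)\ge\frac1{U_+-Y(s)}\int_{\alpha_{i-1}}^{s^*}\frac{E(\sigma)}{E(s)}P_{i-1}(\sigma)\dot u(\sigma)\,d\sigma.\tag{13}$$

*The falling edge.* Apply the same argument to $-x_i$, $-u$ and $-Y$. It gives $Q_i(t)\ge Q_{i-1}(t^*)$, $Y(t)>U_-$ and
$$Q_i(t)\ge\frac1{Y(t)-U_-}\int_{\beta_{i-1}}^{t^*}\frac{E(\sigma)}{E(t)}Q_{i-1}(\sigma)|\dot u(\sigma)|\,d\sigma.\tag{14}$$

*Pairing the edges.* As $d_i$ is nondecreasing, we have
$$U_+>Y(s)\ge Y(t)>U_-.\tag{15}$$
Thus $(s^*,t^*)$ is admissible for $x_{i-1}$, and
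$$P_i(s)Q_i(t)e^{\theta(s+t)}\ge P_{i-1}(s^*)Q_{i-1}(t^*)e^{\theta(s^*+t^*)}\ge m_{i-1}.$$
This proves the first claim.

Now suppose $\kappa_i\le\theta$. Then $E(\sigma)/E(s)\ge e^{\theta(\sigma-s)}$ in (13), and likewise in (14). The input $u$ takes each value $z\in(U_-,U_+)$ at one time $s_z\in(\alpha_{i-1},s^*)$ and at one time $t_z\in(\beta_{i-1},t^*)$. Since $x_{i-1}(s_z)=x_{i-1}(t_z)$, the pair $(s_z,t_z)$ is admissible for $x_{i-1}$.

Change variables to $z$ in (13) and (14), and keep only $z\in(U_-,U_+)$. The Cauchy–Schwarz inequality gives
$$
\begin{aligned}
P_i(s)Q_i(t)e^{\theta(s+t)}&\ge\frac{\int_{U_-}^{U_+}P_{i-1}(s_z)e^{\theta s_z}dz\ \int_{U_-}^{U_+}Q_{i-1}(t_z)e^{\theta t_z}dz}{(U_+-Y(s))(Y(t)-U_-)}\\
&\ge\frac{m_{i-1}\,(U_+-U_-)^2}{(U_+-Y(s))(Y(t)-U_-)}.
\end{aligned}
$$
By (15), the two factors in the denominator are positive and have sum at most $U_+-U_-$. The last expression is therefore at least $4m_{i-1}$. □

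Thus every long-lived species amplifies, and no other species can undo the amplification. We now close the loop.

**Proposition 1.** *Under Assumptions 1 and 2, a slowly oscillating solution satisfies*
$$\lambda_1^+\ge4^ke^{-\theta(T-2\tau)}.$$

**Proof.** Lemma 2 gives $m_{2n\ell}\ge4^{2k\ell}m_0$ for $\ell=1,2,\dots$. Fix a pair $(s,t)$ that is admissible for $x_0$ and has $w_0(s)w_0(t)\ne0$. The functions $x_{2n\ell}$ and $\eta_{2n\ell}$ are $x_0$ and $\eta_0$ advanced by $2\ell\tau$. By (9), adding $\ell(T-2\tau)$ to both $s$ and $t$ gives an admissible pair for $x_{2n\ell}$. Hence
$$4^{2k\ell}m_0\le\frac{\eta_0(s+\ell T)\,\eta_0(t+\ell T)}{|w_0(s)w_0(t)|}\,e^{\theta(s+t)}e^{2\theta\ell(T-2\tau)}.$$
Take $2\ell$-th roots and let $\ell\to\infty$. The claim follows because $\limsup_\ell\eta_0(\sigma+\ell T)^{1/\ell}\le\lambda_1^+$ for each fixed $\sigma$. □

## 4 Bounds on the Period

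### 4.1 Period and stability

The next lemma relates the two signs in (5). Define the normalized products
$$\Pi_q^\pm:=e^{q\theta T}\lambda_1^\pm\cdots\lambda_q^\pm.$$

**Lemma 3.** *Let $q\le k$. If $q$ is odd, then $\Pi_q^+\ge\max(1,\Pi_q^-)$. If $q$ is even, then $\Pi_q^-\ge\max(1,\Pi_q^+)$.*

The proof is in Appendix A. Combining this lemma with Proposition 1 gives the main result.

**Theorem 1.** *Let $x$ be a nonconstant periodic solution of (1) satisfying Assumptions 1 and 2. If $x$ is slowly oscillating, then*
$$T+h\log_4\lambda\ \ge\ \frac{k-2}{k-1}\,(kh+\tau).\tag{16}$$
*In particular, if $x$ is stable, then*
$$T\ \ge\ \frac{k-2}{k-1}\,(kh+\tau)\ \ge\ \Bigl(k-\frac32\Bigr)h.\tag{17}$$

**Proof.** Put $X:=\Pi_2^-$ and $\mu:=e^{\theta T}\lambda_2^+$. Lemma 3 with $q=2$ gives $X\ge1$ and
$$\Pi_1^+\mu=\Pi_2^+\le X.\tag{18}$$

We claim that $X\mu^{k-2}\ge1$. If $k$ is odd, then $1\le\Pi_k^+\le\Pi_2^+\mu^{k-2}\le X\mu^{k-2}$. If $k$ is even, we first use $q=3$:
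$$Xe^{\theta T}\lambda_3^-=\Pi_3^-\le\Pi_3^+\le X\mu.$$
Hence $e^{\theta T}\lambda_3^-\le\mu$, and $1\le\Pi_k^-\le X\mu^{k-2}$. This proves the claim.

Eliminating $\mu$ by (18) and applying Proposition 1, we get
$$X^{k-1}\ge(\Pi_1^+)^{k-2}\ge\bigl(4^ke^{2\theta\tau}\bigr)^{k-2}.$$
By (6), $X=\lambda e^{2\theta T}$. Since $e^{2\theta}=4^{1/h}$, taking logarithms to base 4 gives (16).

A stable solution is slowly oscillating by (P2), and it has $\log_4\lambda\le0$. Finally, $k(k-2)/(k-1)=k-1-1/(k-1)\ge k-3/2$. □

The species need not have equal rates. When degradation is linear, (17) holds simultaneously for all $k\geq3$, with $h$ equal to the $k$-th longest half-life.

### 4.2 Comparison with harmonic balance

**Theorem 2.** *Consider the gene network (2) with $N\ge3$ under Assumption 1. For any delays, the frequency $\omega=2\pi/T$ of every stable nonconstant periodic solution satisfies*
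$$\frac\omega\varpi\ \le\ \frac1{\ln2}\left(\frac{2(N-1)}{N-2}+\frac{2N-1}{2N-2}\right)\ <\ 7.6.\tag{19}$$

**Proof.** Let $\theta_1=\min(a,b)$ and $\theta_2=\max(a,b)$. Since $\arctan y\le y$, equation (3) gives
$$\frac{2\pi}\varpi\le2\left(\tau+\frac N{\theta_1}\right)+\frac{2N}{\theta_2}.$$
Apply (17) with $(k,\theta)=(N,\theta_1)$ and with $(k,\theta)=(2N,\theta_2)$. Using $\ln2<1$, we obtain
$$\tau+\frac N{\theta_1}\le\frac{N-1}{N-2}\,\frac T{\ln2},\qquad\frac{2N}{\theta_2}\le\frac{2N-1}{2N-2}\,\frac T{\ln2}.$$
This proves the first inequality in (19). The bound decreases with $N$ and equals $5.25/\ln2<7.6$ at $N=3$. □

Thus, up to an absolute constant, the harmonic balance frequency bounds every stable oscillation of such a network, however distorted the waveform is.

## 5 Applications to Two Ring Oscillators

We examine the sharpness of these results with the ring
$$\dot x_i=-x_i+f(x_{i-1})\quad(i=1,\dots,N),\qquad x_0=-x_N,\tag{20}$$
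where $N\ge3$ and $f$ is odd. Here $k=N$, $h=\ln2$ and $x_{j+N}=-x_j$. We first take $f$ to be a step function, for which return maps are linear fractional (Glass and Pasternack, 1978). Both calculations integrate $(e^tx_j)'=e^tf(x_{j-1})$ between threshold crossings.

### 5.1 A stable ring of switches

Let $f=\operatorname{sgn}$. Suppose that $x_j$ crosses zero upward at time $s_j$, where $s_j$ increases with $j$, and put $S_j=e^{s_j}$. Then $x_j$ vanishes at $s_{j-N}$ and at $s_j$, and its input changes from $-1$ to $1$ at $s_{j-1}$. Hence
$$S_j=2S_{j-1}-S_{j-N}.$$

The polynomial $\zeta^N-2\zeta^{N-1}+1$ vanishes at $1$, is negative just to the right of $1$, and is positive at $2$. It therefore has a root $\rho\in(1,2)$. Rouché's theorem on circles of radius slightly above $1$ places the other $N-1$ roots in the closed unit disc. The solution $S_j=\rho^j$ gives a periodic orbit with $T=2N\ln\rho$.

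At time $s_j$, the state is $x_m=1-S_m/S_j$ for $j-N<m\le j$. The return map is thus the projective map induced by $2N$ steps of the recurrence. Its multipliers are $(\zeta/\rho)^{2N}$, where $\zeta$ runs over the other roots. Consequently $\lambda=\rho^{-2N}=e^{-T}$, and
$$T<2Nh,\qquad T+h\log_4\lambda=T/2<Nh.\tag{21}$$

### 5.2 An unstable ring of pulses

For small $\delta>0$, let $f(y)=\operatorname{sgn}y$ if $|y|>\delta$, and $f(y)=0$ otherwise. We seek a solution with $x_j>\delta$ on an interval $(s_j,t_j)$, where
$$s_j<s_{j+1}<t_j<s_{j+2}.\tag{22}$$
Starting from $-\delta$ at time $t_{j-N}$, the variable $x_j$ decays freely until $s_{j-1}$. It then receives input $1$ until $t_{j-1}$, crossing $\delta$ at $s_j$. Afterwards it decays freely and returns to $\delta$ at $t_j$. With $S_j=e^{s_j}$ and $R_j=e^{t_j}$, these conditions read
$$\delta(S_j+R_{j-N})=S_j-S_{j-1},\qquad\delta(R_j-S_j)=R_{j-1}-S_j.$$

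This is a linear recurrence for $(S_j,R_{j-1},\dots,R_{j-N+1})$, with characteristic equation
$$\zeta^{N-2}\bigl((1-\delta)\zeta-1\bigr)(1-\delta\zeta)=\delta(1-\delta).$$
As $\delta\to0$, one root tends to infinity, $N-2$ roots tend to zero, and the remaining root is $\rho=1+2\delta+O(\delta^2)$. The solution belonging to $\rho$ is
$$S_j=\rho^j,\qquad R_j=\frac{1-\delta}{1-\delta\rho}\,\rho^{j+1}.$$
The fraction exceeds $1$ and equals $1+O(\delta^2)$, so (22) holds for small $\delta$. We obtain a periodic orbit with
$$T=2N\ln\rho=4N\delta+O(\delta^2).$$

At time $s_j$, the state is $x_j=\delta$ and $x_m=\delta R_m/S_j$ for $j-N<m<j$. The multipliers are again $(\zeta/\rho)^{2N}$. The orbit is therefore hyperbolic, with exactly one multiplier outside the unit circle.

### 5.3 Smooth gene networks

Both orbits persist when $f$ is made smooth and strictly increasing, and when short-lived mRNA is added. This is verified in Appendix B, and it gives the following result.

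**Theorem 3.** *Fix $N\ge3$ and $b>0$, put $h=(\ln2)/b$, and set all delays to zero.*

(i) *For all sufficiently large $a$, there is a network (2) with an asymptotically stable periodic orbit such that $T<2Nh$ and $T+h\log_4\lambda<Nh$.*

(ii) *For every $\varepsilon>0$ and all sufficiently large $a$, depending on $\varepsilon$, there is a network (2) with an unstable periodic orbit such that $T<\varepsilon$.*

*In both cases the $F_i$ are smooth, positive and bounded, and Assumption 1 holds.*

Part (i) shows that for $\tau=0$ the best right-hand side in (16) lies between $(k-3/2)h$ and $kh$. Since (3) gives $\varpi\le b\tan(\pi/N)$ for every $a$, part (ii) shows that no constant would suffice in Theorem 2 without stability. The functions in part (ii) have two thresholds and are not Hill functions.

**Remark 1.** The constant in Theorem 2 cannot be replaced by $1$. In the ring of switches with $a\to\infty$, the ratio $\omega/\varpi$ approaches $\pi\cot(\pi/N)/(N\ln\rho)$. This is about $1.26$ for $N=3$, and it tends to $1/\ln2$ as $N\to\infty$.

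## 6 Biological Insights

**Frequency.** Suppose that the $N\ge3$ proteins of a ring are removed only by dilution. Then $h$ is the doubling time, and (17) says that a stable cycle lasts at least $N-3/2$ generations. Stronger promoters, higher cooperativity and additional fast steps in the loop cannot overcome this limit. A faster stable rhythm requires shorter lifetimes or an interaction outside the single monotone loop (1).

**Recovery from perturbations.** For a stable cycle, $\lambda$ is the asymptotic factor by which the slowest transverse perturbation shrinks in one period. Inequality (16) gives
$$\lambda\ge4^{\,k-3/2-T/h}.$$
Shortening the period by one half-life raises this lower bound by a factor of four. By (21), the ring of switches comes within a factor of eight of the bound. No loop with the same period and as many long-lived species can therefore have a multiplier smaller by more than that factor.

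## 7 Conclusion

For monotone negative feedback loops with at least three long-lived species, we have proved an inequality between the period and the leading nontrivial Floquet multiplier of slow oscillations. It gives a speed limit for stable oscillations that is independent of the regulatory functions. For the network (2) with $N\geq3$, it also turns the harmonic balance frequency into a rigorous upper bound up to a constant.

Without delay, the inequality is sharp to within $1.5$ half-lives. The infimum of the stable periods themselves is located only between $(k-3/2)h$ and $2kh$, and its exact value remains open. Our results do not apply to loops with only two species, such as the Hes7 model.

## A Proof of Lemma 3

*Discretization.* Let $\Delta=T/M$ for a large integer $M$, and let $L=\lfloor\tau/\Delta\rfloor$. Euler's scheme for (5±) is
$$v_i^{j+1}=(1-\Delta\kappa_i(j\Delta))\,v_i^j+\Delta g_i(j\Delta)\,v_{i-1}^j,\qquad v_0^j=\pm v_n^{j-L}.$$
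One step acts on $(v_1^j,\dots,v_n^j,v_n^{j-1},\dots,v_n^{j-L})$ by a matrix $G_j^\pm$. For small $\Delta$, its diagonal and subdiagonal are nonnegative. Its only other nonzero entry is $\pm\Delta g_1(j\Delta)$, in the upper right corner.

Consider a nonzero term in the expansion of a $q\times q$ minor of $G_j^\pm$. If the term avoids the corner, it matches columns to rows in increasing order, and its permutation sign is $+1$. If it uses the corner, it matches the last column to the first row and preserves the order of the others. Its permutation sign is then $(-1)^{q-1}$.

Let $e$ denote the sign of $(-1)^{q-1}$. All terms are nonnegative for $G_j^e$, so $|\wedge^qG_j^{-e}|\le\wedge^qG_j^{e}$ entrywise. By the Cauchy–Binet formula, the same inequality holds for $\Phi_\Delta^\pm:=G_{M-1}^\pm\cdots G_0^\pm$. Moreover, the diagonal entry of $\wedge^q\Phi_\Delta^e$ indexed by $q$ long-lived species is at least $(1-\Delta\theta)^{qM}$. Monotonicity of the spectral radius gives
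$$\operatorname{spr}(\wedge^q\Phi_\Delta^e)\ge\max\left\{(1-\Delta\theta)^{qM},\ \operatorname{spr}(\wedge^q\Phi_\Delta^{-e})\right\}.\tag{23}$$
Here $\operatorname{spr}(\wedge^q\Phi)$ is the product of the $q$ largest moduli of eigenvalues of $\Phi$. Also, $(1-\Delta\theta)^{qM}\to e^{-q\theta T}$.

*Passage to the limit.* Let $\Phi^\pm$ be the period map of (5±) on $\mathbb R^{n-1}\times C[-\tau,0]$. Let $\mathcal S_\Delta$ sample a state on the grid. Let $\mathcal I_\Delta$ be linear interpolation, extended as a constant on $[-\tau,-L\Delta]$. Fix $\ell$ with $\ell T>\tau$, and put
$$K_\Delta:=\mathcal I_\Delta(\Phi_\Delta^\pm)^\ell\mathcal S_\Delta.$$
Since $\mathcal S_\Delta\mathcal I_\Delta$ is the identity, $K_\Delta$ and $(\Phi_\Delta^\pm)^\ell$ have the same nonzero eigenvalues and multiplicities.

Convergence of Euler's scheme gives $K_\Delta\to(\Phi^\pm)^\ell$ strongly. By the discrete Gronwall inequality, the $K_\Delta$ map the unit ball into one bounded set of uniformly Lipschitz states. The family is thus collectively compact. For a strongly convergent, collectively compact sequence of operators, the nonzero eigenvalues converge with their algebraic multiplicities, and they have no other nonzero limit points (Anselone, 1971, Chapter 4).

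The ordered moduli of the eigenvalues of $\Phi_\Delta^\pm$ therefore tend to $\lambda_1^\pm,\lambda_2^\pm,\dots$. Letting $M\to\infty$ in (23) proves the lemma. □

## B Proof of Theorem 3

By rescaling time, assume $b=1$. Along either orbit of Section 5, only one variable crosses a threshold at a time. It does so with nonzero speed, while its own input is constant.

Smooth $f$ monotonically within a distance $\gamma$ of its jumps, keeping it odd. While $x_j$ crosses such a layer, use $x_j$ as the independent variable. The remaining coordinates and time satisfy an affine system whose coefficients are bounded independently of $\gamma$. The layer has width $2\gamma$, so the passage map is within $O(\gamma)$ of the identity in $C^1$. The same is true for the step function, and the two systems agree outside the layers.

Hence the return map converges in $C^1$ as $\gamma\to0$, and the return time converges as well. Each hyperbolic orbit persists, with period and multipliers arbitrarily close to those computed in Section 5. Adding a small positive multiple of $\tanh$ to $f$ preserves these properties and makes $f'>0$ and $|f|<2$.

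Now take $c_i=1$ in (2), together with
$$F_1(p)=a\,[2-f(p-2)],\qquad F_i(p)=a\,[2+f(p-2)]\quad(i\ge2).$$
As $a\to\infty$, this is a singular perturbation with a uniformly attracting critical manifold. Its reduced system is (20) with $x_i=p_i-2$. By Fenichel (1979), for large $a$ there is an attracting slow manifold whose vector field converges in $C^1$, on compact sets, to the reduced one. Both orbits therefore persist. Their periods and multipliers converge, and the $N$ additional multipliers tend to zero.

The inequalities in (21) are strict, which gives (i). Choosing $\delta$ small in Section 5.2 gives (ii). □

## References

Anselone, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.

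Forger, D. B. (2011). Signal processing in cellular clocks. *Proc. Natl. Acad. Sci. USA* 108.

Garab, Á. and Krisztin, T. (2011). The period function of a delay differential equation and an application. *Period. Math. Hungar.* 63.

Glass, L. and Pasternack, J. S. (1978). Stable oscillations in mathematical models of biological control systems. *J. Math. Biol.* 6.

Hirata, H. et al. (2004). Instability of Hes7 protein is crucial for the somite segmentation clock. *Nature Genetics* 36.

Hori, Y. and Hara, S. (2012). Biochemical oscillations in delayed negative cyclic feedback: harmonic balance analysis with applications. arXiv:1207.0261.

Ivanov, A. F. and Lani-Wayda, B. (2024). The strong unstable manifold and periodic solutions in differential delay equations with cyclic monotone negative feedback. arXiv:2408.06548.

Lewis, J. (2003). Autoinhibition with transcriptional delay. *Current Biology* 13.

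Mallet-Paret, J. and Nussbaum, R. D. (2013). Tensor products, positive linear operators, and delay-differential equations. *J. Dynam. Differential Equations* 25.

Mallet-Paret, J. and Sell, G. R. (1996a). Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions. *J. Differential Equations* 125, 385–440.

Mallet-Paret, J. and Sell, G. R. (1996b). The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *J. Differential Equations* 125, 441–489.

Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.

Mees, A. I. and Bergen, A. R. (1975). Describing functions revisited. *IEEE Trans. Automat. Control* 20.

Pigolotti, S., Krishna, S. and Jensen, M. H. (2007). Oscillation patterns in negative feedback loops. *Proc. Natl. Acad. Sci. USA* 104.

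Rapp, P. E. (1976). Analysis of biochemical phase shift oscillators by a harmonic balancing technique. *J. Math. Biol.* 3.

Schwarz, B. (1970). Totally positive differential systems. *Pacific J. Math.* 32.

Yorke, J. A. (1969). Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22.
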